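# PQ-SSP: Posterior Quantiles for Stochastic Shortest Path with Finite-Sample Coverage and Efficient Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the posterior behind optimistic posterior sampling for the stochastic shortest path (SSP) problem is a valid frequentist measure of uncertainty. Existing analyses inflate this posterior, take the best of several draws in every row, and pay for a union bound over rows. We prove that none of this is needed when the sample counts are fixed in advance. We give each row a pseudo-count $n_0$ on an optimistic pseudo-state, where $n_0$ depends only on the level $\alpha$ and is polylogarithmic in $1/\alpha$. The $\alpha$-quantile of the uninflated posterior of the optimal value then lies below the true optimal value with probability at least $1-\alpha$. The guarantee has no error term and holds for all sample sizes, numbers of states and hitting times. It extends to policy values, their linear combinations, and suboptimality gaps. For a fixed policy, the resulting interval has the Cramér–Rao length, with leading constant one, plus a term of order $1/n$. Coverage also holds at all times under arbitrary exploration with predetermined quotas. It can fail completely when the counts are chosen adaptively.

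## 1 Introduction

In a stochastic shortest path problem, an agent pays a cost at every step until it reaches a goal. When the dynamics are unknown, most of its decisions rest on confidence bounds for values. It needs a lower bound on the optimal cost to explore, an upper bound on a policy's cost to deploy that policy, and both to stop learning.

Sharp bounds are difficult to obtain. A value is a nonlinear function of all transition rows, a row may be revisited arbitrarily often, and some rows may have almost no data.

Optimistic algorithms such as EB-SSP [6] bound the error of each row separately and add the bounds along a trajectory. Independent errors add in quadrature, so this can lose a factor $\sqrt S$, where $S$ is the number of states. Osband and Van Roy [5] identified such losses as a reason for the empirical advantage of posterior sampling, which aggregates errors at the right scale.

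Frequentist analyses of optimistic posterior sampling give up this advantage. OPSRL [2] and the OPSRL-SSP algorithm of Xu, Wei and Chen [1] put a Dirichlet prior on an optimistic pseudo-state. They then inflate the posterior and select the best of logarithmically many draws in each row, which makes every row optimistic at once. The experiments of [1], in contrast, use one draw and a constant pseudo-count. This raises a basic question:

<p align="center"><b>Is the uninflated posterior of the value already a valid confidence procedure?</b></p>

We show that it is, for the pseudo-state of [1] with a sufficiently large constant pseudo-count. The reason is a property of absorbing Markov chains. Let $\rho$ be the probability that a trajectory in the sampled model ends at the pseudo-state, and let $B$ bound the values. The prior lowers the value by about $B\rho$. We prove that the entire Hessian of the value, with respect to the weights of the observations, has size about $B\rho/n_0$. The prior's bias therefore dominates the nonlinearity in every SSP. Our contributions are the following.

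- **Coverage.** Posterior quantiles are confidence bounds at every sample size, under a pseudo-count that depends only on the level (Theorem 1).
- **Width.** The resulting intervals, and the posterior mean, attain the Cramér–Rao rate with constant one and an explicit second-order term (Theorem 2).
- **Online data.** Coverage holds uniformly over time under any exploration strategy with fixed quotas (Theorem 3). It fails for unrestricted adaptive counts (Proposition 4).

These are results on confidence bounds and optimism. We do not prove a new regret bound.

**Table 1.** Confidence bounds for a policy value. Here $d(s)$ is the expected number of visits to $s$, $v_s$ is the variance of the next-state value, $n_s$ is the sample count, $\sigma^2\approx\sum_s d(s)^2v_s/n_s$, and $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

| Method | Coverage | Leading half-width |
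|---|---|---|
| Row-wise bonuses [6] | All sample sizes | $\tilde O\big(\sum_s d(s)\sqrt{v_s/n_s}\big)$ |
| Row-wise inflated sampling [1, 2] | All sample sizes | $\tilde O\big(\sum_s d(s)\sqrt{v_s/n_s}\big)$ |
| Bootstrap [12, 13] | Asymptotic | $z_\alpha\sigma$ |
| Estimated covariance, discounted [16] | After a burn-in | $\tilde O(\sigma)$, worst initial state |
| **PQ-SSP (Theorems 1 and 2)** | **All sample sizes** | $z_\alpha\sigma$ |

**Related Work.** Posterior sampling for SSP was introduced in [4]. The closest work to ours is [1], whose prior and boundary value we adopt. It builds on [2, 7]. Posterior and ensemble quantiles are used row by row in [3, 9], and a stopping rule based on an inflated posterior appears in [10]. Goo and Hong [8] prove minimax Bayesian regret for exact posterior sampling. Their guarantee averages over the prior, whereas ours holds for each environment.

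The asymptotic variance of estimated values goes back to [11], and bootstrap consistency is proved in [12, 13]. For discounted problems, [14] bounds the plug-in error by the row-wise quantity in Table 1. The variance-reduced estimator of [15] attains the locally minimax rate up to constants and logarithms once $n\gtrsim(1-\gamma)^{-2}$, and [16] gives corresponding data-dependent confidence regions.

For one Bernoulli mean, a single pseudo-observation gives the Clopper–Pearson bound [17]. For one nonnegative mean, the analogous statement is Gaffke's conjecture, recently proved by Vlassis and Thomas [18]. We do not use that result. Intervals for a single mean that are both valid and efficient appear in [19]. We know of no earlier finite-sample coverage theorem for quantiles of the uninflated posterior of an MDP value.

Our proof borrows the Bayesian bootstrap representation [20], the idea of second-order Poincaré inequalities [21], and a Berry–Esseen bound for nonlinear statistics [22], combined with exponential tilting as in [23]. It also uses the total-variance and leave-one-out ideas of [24].

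## 2 Preliminaries

### 2.1 Stochastic Shortest Path

An SSP has finite state and action sets $\mathcal S$ and $\mathcal A$, a goal $g\notin\mathcal S$, known costs $c(s,a)\ge0$, and an unknown kernel $p(\cdot|s,a)$ on $\mathcal S\cup\{g\}$. A policy $\pi:\mathcal S\to\mathcal A$ is *proper* if it reaches $g$ almost surely from every state. Its expected total cost $V^\pi$ then satisfies
$$V^\pi(s)=c(s,\pi(s))+\sum_{x}p(x|s,\pi(s))V^\pi(x),\qquad V^\pi(g)=0.$$
We call $\pi$ *$B$-bounded* if it is proper and $\max_sV^\pi(s)\le B$.

### 2.2 Assumptions and Sampling Protocol

**Assumption 1.** A number $B>0$ is known such that some optimal policy $\pi^\star$ is $B$-bounded. We write $V^\star=V^{\pi^\star}$.

This follows from the standing assumption of [1]. We need no lower bound on the costs and no bound on hitting times.

A *fixed design* is a collection of deterministic integers $n(s,a)\ge0$. The data consist of $n(s,a)$ draws from $p(\cdot|s,a)$ for each pair, all independent. We write $n(x|s,a)$ for the number of draws equal to $x$.

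### 2.3 Posterior Model

Add a terminal pseudo-state $s_0$ and fix an integer $n_0$. A posterior draw consists of independent rows
$$\tilde p(\cdot|s,a)\sim\mathrm{Dir}\big((n(x|s,a))_{x\in\mathcal S\cup\{g\}},\ n_0\big),$$
where the last parameter belongs to $s_0$. A coordinate with parameter zero receives no mass.

Each row gives positive mass to $s_0$, so every policy terminates under $\tilde p$. Let $\tilde V^\pi_-$ be the value of $\pi$ under $\tilde p$ when $s_0$ has terminal cost $-2B$. Define $\tilde V^\pi_+$ in the same way with terminal cost $3B$, and set $\tilde V^\star_-=\min_\pi\tilde V^\pi_-$. For a function $Y$ of $\tilde p$, define
$$\mathrm{lo}_\alpha[Y]=\inf\{v:\mathbb P(Y\le v\mid\text{data})\ge\alpha\},\qquad \mathrm{up}_\alpha[Y]=-\mathrm{lo}_\alpha[-Y].$$

## 3 The PQ-SSP Procedure

### 3.1 Procedure Design

> **Algorithm 1: PQ-SSP**
>
> **Input:** data, a bound $B$, and a level $\alpha\in(0,1/2]$.
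> 1. Choose an integer $n_0\ge C_0\log^{18}(1/\alpha)$, where $C_0$ is an absolute constant.
> 2. Form the posterior of Section 2.3.
> 3. For the optimal value, return $\mathrm{lo}_\alpha[\tilde V_-^\star(s)]$.
> 4. For a policy $\pi$, return $I^\pi(s)=\big[\mathrm{lo}_\alpha[\tilde V^\pi_-(s)],\ \mathrm{up}_\alpha[\tilde V^\pi_+(s)]\big]$.

Each draw requires solving one ordinary SSP. The procedure estimates no variances, occupancies or hitting times.

### 3.2 Coverage Analysis

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1 (Finite-Sample Coverage).** *There is an absolute constant $C_0$ with the following property. Let $\alpha\in(0,1/2]$ and $n_0\ge C_0\log^{18}(1/\alpha)$. Consider any SSP satisfying Assumption 1, any fixed design, and any state $s$. Each of the following statements holds with probability at least $1-\alpha$ over the data.*

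*(a) $\mathrm{lo}_\alpha[\tilde V^\star_-(s)]\le V^\star(s)$.*

*(b) For any fixed $B$-bounded policies $\pi_1,\dots,\pi_m$, states $x_1,\dots,x_m$, and nonzero reals $\lambda_1,\dots,\lambda_m$,*
$$\mathrm{lo}_\alpha\Big[\sum_{k:\lambda_k>0}\lambda_k\tilde V_-^{\pi_k}(x_k)+\sum_{k:\lambda_k<0}\lambda_k\tilde V_+^{\pi_k}(x_k)\Big]\le\sum_k\lambda_kV^{\pi_k}(x_k).$$

*(c) For any fixed $B$-bounded policy $\pi$, $\;V^\pi(s)-V^\star(s)\le\mathrm{up}_\alpha[\tilde V_+^\pi(s)-\tilde V_-^\star(s)]$.*

**Remark 1 (One Prior for All Problems).** At the level $\alpha=0.05$, a single pseudo-count makes these 95% credible bounds into 95% confidence bounds for every SSP with values at most $B$. The counts may be unequal, small or zero. The constant $C_0$ and the exponent 18 are not optimized and are too large to serve as practical tuning advice.

Now fix a $B$-bounded policy $\pi$ and an initial state $s_{init}$. Let $d(s)$ be the expected number of visits to $s$ under $\pi$. Write $n_s=n(s,\pi(s))$, and let $v_s$ be the variance of $V^\pi$ under $p(\cdot|s,\pi(s))$. Set
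$$\sigma_\pi^2=\sum_s\frac{d(s)^2v_s}{n_s+1},\qquad \varepsilon_\pi=B\sum_s\frac{d(s)}{n_s+1}.$$

**Theorem 2 (Efficient Width).** *Under the conditions of Theorem 1, $I^\pi(s_{init})$ contains $V^\pi(s_{init})$ with probability at least $1-2\alpha$, and*
$$\mathbb E\,\mathrm{length}\big(I^\pi(s_{init})\big)\le 2z_\alpha\sigma_\pi+C(1+z_\alpha)\,n_0\,\varepsilon_\pi .$$
*The posterior mean $\hat V=\mathbb E[\tilde V^\pi_-(s_{init})\mid\text{data}]$ satisfies*
$$\big(\mathbb E(\hat V-V^\pi(s_{init}))^2\big)^{1/2}\le\sigma_\pi+Cn_0\,\varepsilon_\pi .$$

**Remark 2 (Efficiency).** Apart from the replacement of $n_s$ by $n_s+1$, $\sigma_\pi^2$ is the Cramér–Rao variance. If all counts grow like $n$, then $\varepsilon_\pi=O(1/n)$. To first order, finite-sample coverage therefore costs nothing relative to the efficient Wald interval.

**Remark 3 (Discounted Problems).** The proofs are written for a model that includes randomized policies and a known discount factor $\gamma$ (Appendix A). With $n$ samples per state and $n_0$ an absolute constant, the root-mean-square error is at most $\sigma_\pi+CB/((1-\gamma)n)$ for every $n\ge1$. This combines the efficient leading term with the second-order term of [14], and it has no sample-size condition.

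**Extension to Online Data.** Fix quotas $n(s,a)$, and let any algorithm interact with the SSP. At time $t$, a pair that has met its quota uses its first $n(s,a)$ observations. Every other pair is treated as having no data. Let $\tilde V^\star_{-,t}$ be the resulting sampled optimal value.

**Theorem 3 (Anytime Optimism).** *Take $\alpha$, $n_0$ and the SSP as in Theorem 1. For any exploration algorithm, with probability at least $1-\alpha$,*
$$\mathrm{lo}_\alpha[\tilde V^\star_{-,t}(s_{init})]\le V^\star(s_{init})\qquad\text{for all }t.$$
*Suppose also that $J$ independent sampled models are maintained, with each row drawn once, when its quota is met. With probability at least $1-\alpha-(1-\alpha)^J$, one of these models is optimistic at $s_{init}$ at all times. The exploration algorithm may itself use the models.*

### 3.3 Proof Sketch for Theorem 1

Take $B=1$ and fix a policy. Give each observation and each pseudo-observation an independent exponential weight $\omega_i$. Regard the weights as jump rates of a continuous-time chain. The sampled value $F$ is then a rational function of $\omega$.

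**Step 1: The prior creates a bias.** Let $\rho$ be the mean probability that this chain ends at $s_0$. A leave-one-row-out calculation gives $\mathbb EF\le V^\pi-\rho$.

**Step 2: The curvature is smaller than the bias.** Each second derivative of $F$ involves the product of two martingale increments. One belongs to the time spent at a state, and the other to the total cost. Two applications of the law of total variance bound the Frobenius norm of the Hessian by about $\rho/n_0$. Neither the number of states nor a hitting time appears.

**Step 3: Small curvature gives coverage.** We apply a normal approximation twice, first to the weights given the data and then to the data. The posterior variance of the linear part of $F$ is, on average, at least its sampling variance, so the two Gaussian quantiles cancel. All approximation errors amount to a shift of at most $\mathrm{polylog}(1/\alpha)\,\rho/n_0$. The bias from Step 1 absorbs this shift.

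## 4 Examples

Consider a one-action SSP whose initial state moves uniformly to one of $m$ middle states. Each middle state moves with equal probability to the goal or to a final state. The final state costs one and leads to the goal. All other costs are zero, so $V^\star(s_{init})=1/2$ and $B=1$.

With $n$ samples per state, the half-width in Theorem 2 is $z_\alpha/(2\sqrt{mn})+O_\alpha(1/n)$. A row-wise bound has half-width of order at least $1/\sqrt n$. For $n\ge m$, the gain is of order $\sqrt S$.

The same example shows why the counts must be fixed.

**Proposition 4 (Adaptive Counts Destroy Coverage).** *For every $n_0$ and all $\alpha,\eta\in(0,1)$, there are an SSP of this form and a two-stage sampling rule for which the posterior based on all collected data satisfies*
$$\mathbb P\big(\mathrm{lo}_\alpha[\tilde V^\star_-(s_{init})]\le V^\star(s_{init})\big)\le\eta .$$

## 5 Conclusion

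With a pseudo-count that depends only on the level, the pseudo-state posterior gives confidence bounds that are valid at every sample size and efficient to first order. Large state spaces and unbounded horizons do not by themselves call for inflation or row-wise selection. Adaptively chosen counts do call for a correction.

We leave open whether $n_0=1$ suffices at all levels, as it does for a single mean, and whether knowledge of $B$ can be removed.

---

# Appendix

## A Notation and Preliminaries

Rescale the costs so that $B=1$. We always assume that $n_0$ exceeds a large absolute constant. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. From here on, $p$ denotes a moment order.

**The evaluation model.** Each node $s$ in a finite set has a cost $c(s)\ge0$ and $n_s$ i.i.d. observations. An observation $X$ takes finitely many values, each a probability vector on the nodes and $g$. We write $f(X)$ for the mean of $f$ under that vector. The start $x_0$ is also a probability vector on the nodes. The true value $V$ takes values in $[0,1]$ and satisfies
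$$V(s)=c(s)+\bar v_s,\qquad \bar v_s=\mathbb E\,V(X),\qquad V(g)=0,$$
where $X$ is an observation at $s$.

For a deterministic policy in an SSP, the nodes are states and all vectors are point masses. A known discount moves mass $1-\gamma$ to $g$. For a randomized policy, the nodes are state-action pairs and $V$ is its $Q$-function, assumed to be at most $B$.

**Edges and weights.** The *row* $I_s$ consists of $n_s$ *real edges*, carrying the observations $X_i$, and $n_0$ *pseudo-edges*, with $X_i=s_0$. Edges are indexed by $i\ge1$, and $s_i$ is the node of edge $i$. The weights $\omega_i$ are i.i.d. standard exponentials, independent of the data. Normalizing them within each row gives the Dirichlet posterior.

Let $\Omega_s$ be the total weight of row $s$ and $\Gamma_s$ the total weight of its pseudo-edges. Derivatives $\partial_i$ and $\nabla$ refer to the weights. The operator $\mathbb E_\omega$ integrates all weights. The operator $\mathbb E_s$ integrates the data and weights of row $s$ only.

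**The sampled chain.** At node $s$, edge $i\in I_s$ fires at rate $\omega_i$. The chain then pays $c(s)$ and moves to a point drawn from $X_i$. On reaching $s_0$ it pays $v_0\in\{-2,3\}$. Let $\mathbf E_x$ denote expectation for this chain started at $x$, with the data and weights fixed. Its expected total payment is the sampled value $\tilde V$. Put $F=\tilde V(x_0)$ and $V(s_0)=\tilde V(s_0)=v_0$.

For $f$ vanishing at $g$ and $s_0$, let $\mathcal Lf(s)=\sum_{i\in I_s}\omega_i(f(s)-f(X_i))$. Then $G=\mathcal L^{-1}$ is the Green function: $G(x,y)$ is the expected time spent at $y$ from $x$. Define
$$w(s)=G(x_0,s),\quad \mu_s=w(s)\Gamma_s,\quad \tilde\rho=\sum_s\mu_s,\quad \rho=\mathbb E\tilde\rho,\quad \beta=\rho/n_0 .$$
Thus $\tilde\rho\le1$ is the probability of ending at $s_0$. Also define
$$\delta_i=c(s_i)+V(X_i)-V(s_i),\quad \tilde\delta_i=c(s_i)+\tilde V(X_i)-\tilde V(s_i),\quad D_i(y)=G(X_i,y)-G(s_i,y).$$
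For a real edge, $\delta_i=V(X_i)-\bar v_{s_i}$ is centered and $|\delta_i|\le1$.

The Bellman equation reads $\sum_{i\in I_s}\omega_i\tilde\delta_i=0$. Hence $\mathcal L(\tilde V-V)(s)=\sum_{i\in I_s}\omega_i\delta_i$, and
$$F-V(x_0)=\sum_i\omega_iw(s_i)\delta_i.\tag{1}$$
Differentiation gives $\partial_j\tilde V=G(\cdot,s_j)\tilde\delta_j$ and $\partial_jG(x,y)=G(x,s_j)D_j(y)$. Therefore
$$\partial_iF=w(s_i)\tilde\delta_i,\qquad \partial_i\partial_jF=w(s_i)D_i(s_j)\tilde\delta_j+w(s_j)D_j(s_i)\tilde\delta_i.\tag{2}$$

**Dependence on one row.** Fix $s$. The following quantities do not depend on row $s$:

- $h$, the probability of reaching $s$ from $x_0$;
- $e(x)$, the probability of terminating before reaching $s$ from $x$;
- $e'(x)$, the probability of ending at $s_0$ before reaching $s$ from $x$.

Here $e(s)=e'(s)=0$ and $e(s_0)=e'(s_0)=1$. Put $T=\sum_{i\in I_s}\omega_ie(X_i)$ and $T'=\sum_{i\in I_s}\omega_ie'(X_i)$. The chain leaves $s$ for the last time at rate $T$, so
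$$w(s)=h/T,\qquad \mu_s=h\Gamma_s/T,\qquad \tilde\rho=e'(x_0)+hT'/T.\tag{3}$$

For a real edge $i\in I_s$, a superscript $(i)$ denotes evaluation at $\omega_i=0$. Let $b_i=e(X_i)/T^{(i)}\in[0,1/\Gamma_s]$. The weight $\omega_i$ enters $\mathcal L$ through a rank-one term, which gives
$$\det\mathcal L=(1+b_i\omega_i)\det\mathcal L^{(i)},\qquad w(s)=\frac{w^{(i)}(s)}{1+b_i\omega_i},\qquad \tilde\delta_i=\frac{\tilde\delta_i^{(i)}}{1+b_i\omega_i}.\tag{4}$$

**Weighted statistics.** A *weighted statistic* is a function of $(X,\omega)$ that does not depend on $X_i$ when $\omega_i=0$. We require it to be smooth in $\omega$ wherever at most two weights vanish. We also require it and its first two derivatives to lie in $L^p$ for the order $p$ under discussion.

Both $F$ and $\tilde\rho$ qualify when $n_0\ge Cp$. Indeed, they and their derivatives are bounded by polynomials of fixed degree in $\sum_i\omega_i$ and $\max_s1/\Gamma_s$. For a weighted statistic $F$, put
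$$y_i=y_i(X_i)=\mathbb E[\partial_iF\mid X_i],\qquad \sigma_+^2=\sum_i\mathbb Ey_i^2,$$
$$L=\sum_i(y_i-\mathbb Ey_i),\qquad L'=\sum_i(\omega_i-1)y_i,\qquad R=F-\mathbb EF-L-L'.\tag{5}$$
Then $R$ is a centered weighted statistic, with $\partial_iR=\partial_iF-y_i$ and $\nabla^2R=\nabla^2F$.

## B Detailed Proofs for PQ-SSP

### B.1 Estimates for One Row

**Lemma B.1.** *Let $Y=\sum_{i\in I_s}\omega_iu(X_i)$, where $u$ is deterministic, $0\le u\le1$ and $u(s_0)=1$. Put $\bar Y=\mathbb EY\ge n_0$. For integers $1\le p\le n_0/8$,*
$$\|Y/\bar Y\|_p\le C,\qquad\|\bar Y/Y\|_p\le C,\qquad\mathbb P(|Y-\bar Y|>\bar Y/2)\le8/n_0 .$$

*Proof.* Since $(1-u/2)^{-1}\le1+u$, we have $\mathbb Ee^{Y/2}\le e^{\bar Y}$. Hence $\|Y\|_p\le C(\bar Y+p)$, which gives the first bound. The third follows from $\operatorname{Var}Y\le2\bar Y$.

Since $(1+u)^{-1}\le1-u/2$, we have $\mathbb Ee^{-Y}\le e^{-\bar Y/2}$, so $\mathbb P(Y\le\bar Y/4)\le e^{-\bar Y/4}$. Also $Y\ge\Gamma_s$ and $\|1/\Gamma_s\|_{2p}\le1/(n_0-2p)\le2/n_0$. With $x=\bar Y/n_0$, the Cauchy–Schwarz inequality gives
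$$\mathbb E[(\bar Y/Y)^p;\,Y\le\bar Y/4]\le(2x)^pe^{-xn_0/8}\le(2xe^{-x})^p\le1 .$$
On the complementary event, $\bar Y/Y\le4$. ∎

The next lemma takes the place of a union bound over rows.

**Lemma B.2.** *Let $1\le p\le n_0/48$ be an integer. Suppose $f_s\ge0$ and $\mathbb E_sf_s^{2p}\le M^{2p}$ almost surely for every $s$. Then*
$$\mathbb E_s[\tilde\rho^{p-1}\mu_sf_s^p]\le(CM)^p\,\mathbb E_s[\tilde\rho^{p-1}\mu_s],\qquad\Big\|\sum_s\mu_sf_s\Big\|_p\le CM\|\tilde\rho\|_p .$$

*Proof.* Condition on all rows other than $s$. Let $\bar\mu$ and $\bar\rho$ be the expressions in (3) with $\Gamma_s,T,T'$ replaced by their conditional means. Lemma B.1 applies to each of these three sums. With Hölder's inequality it gives
$$\big(\mathbb E_s(\tilde\rho^{p-1}\mu_s)^2\big)^{1/2}\le C^p\bar\rho^{p-1}\bar\mu .$$
With conditional probability at least $1/2$, all three sums lie between $1/2$ and $3/2$ times their means. Hence $\mathbb E_s[\tilde\rho^{p-1}\mu_s]\ge\frac12 3^{-p}\bar\rho^{p-1}\bar\mu$. Cauchy–Schwarz now proves the first claim.

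For the second, Jensen's inequality gives $(\sum_s\mu_sf_s)^p\le\tilde\rho^{p-1}\sum_s\mu_sf_s^p$. Apply the first claim and sum over $s$. ∎

### B.2 Curvature and Bias of the Sampled Value

Define
$$a_s=1+\frac{n_0}{\Gamma_s},\qquad \eta_s=\Big(\sum_{i\in I_s\text{ real}}\omega_i\big[(1-\bar v_s/2)\delta_i-\delta_i^2/4\big]\Big)_+,\qquad\zeta_s=a_s+\eta_s .$$
Let $u_i$ be the expression in square brackets. It has mean $-\mathbb E\delta_i^2/4$, and $|u_i|\le\frac54|\delta_i|$. Consequently
$$\mathbb Ee^{\omega_iu_i/13}=\mathbb E(1-u_i/13)^{-1}\le1+\mathbb Eu_i/13+2\mathbb Eu_i^2/169\le1 .$$
Thus $\mathbb P(\eta_s>x)\le e^{-x/13}$, whatever the value of $n_s$. By Hölder's inequality,
$$\|\zeta_s/\Gamma_s\|_k\le Ck/n_0\qquad(1\le k\le n_0/8).\tag{6}$$
Note that $\zeta_s/\Gamma_s$ depends only on row $s$.

Let $\tau$ be the time integral of $\zeta$ along the sampled chain until termination. Put $m_k(x)=\mathbf E_x\tau^k$ and $m_k=m_k(x_0)$. In particular, $m_1=\sum_sw(s)\zeta_s$. Write $\omega_i'=a_{s_i}\omega_i$.

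**Lemma B.3 (Pathwise Curvature Bound).** *For all data and all positive weights,*
$$|\tilde V(x)|\le5+2m_1(x),\qquad\sum_i\omega_i'(\partial_i\tilde\rho)^2\le m_1\tilde\rho,\qquad\sum_{i,j}\omega_i'\omega_j'(\partial_i\partial_jF)^2\le Cm_1(m_1+m_3).$$

*Proof.* **Step 1: Moments of the total cost.** Let $\mathsf C$ be the chain's total cost, excluding the terminal payment. Set $W=V-V^2/4$ on the nodes and $W=0$ at $g$ and $s_0$.

For a real edge at $s$, concavity gives $W(X_i)\le V(X_i)-V(X_i)^2/4$. Substitute $V(X_i)=\bar v_s+\delta_i$ and $V(s)=\bar v_s+c(s)\le1$ to obtain
$$W(X_i)-W(s)\le u_i-c(s)/2 .$$
For a pseudo-edge, $W(X_i)-W(s)\le-\frac34V(s)\le-c(s)/2$. Hence $\mathcal LW(s)\ge\Omega_sc(s)/2-\eta_s$. Applying $G$ yields $\mathbf E_x\mathsf C\le2+2m_1(x)$, which proves the first claim.

Let $x_1,x_2,\dots$ be the successive nodes visited. The Markov property gives
$$\mathbf E_x\mathsf C^2\le2\,\mathbf E_x\sum_kc(x_k)\big(2+2m_1(x_k)\big)\le4\,\mathbf E_x[\mathsf C(1+\tau)].$$
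These moments are finite because every node has a positive rate to $s_0$. By Cauchy–Schwarz, $\mathbf E_x\mathsf C^2\le32(1+m_2(x))$.

**Step 2: Two total-variance inequalities.** The cost paid so far plus $\tilde V$ at the current position is a martingale. Its jump along edge $j$ has mean $\tilde\delta_j$, and from $y$ this edge fires $\omega_jG(y,s_j)$ times on average. The expected sum of squared jumps equals the variance of the total payment. Keeping only row $y$ gives
$$G(y,y)\sum_{j\in I_y}\omega_j\tilde\delta_j^2\le\mathbf E_y(\mathsf C+3)^2\le C(1+m_2(y)).\tag{7}$$
Likewise, the time spent at $y$ so far plus $G(\cdot,y)$ at the current position is a martingale with mean jumps $D_i(y)$. From $x_0$, its final value has second moment $2w(y)G(y,y)$. Keeping only row $s$ gives
$$w(s)\sum_{i\in I_s}\omega_iD_i(y)^2\le2w(y)G(y,y).\tag{8}$$

**Step 3: Summation.** Apply (2), then (8), then (7):
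$$\begin{aligned}\sum_{i,j}\omega_i'\omega_j'(\partial_i\partial_jF)^2&\le4\sum_{s,y}a_sa_y\,w(s)^2\sum_{i\in I_s}\omega_iD_i(y)^2\sum_{j\in I_y}\omega_j\tilde\delta_j^2\\&\le C\sum_sa_sw(s)\sum_ya_yw(y)\big(1+m_2(y)\big).\end{aligned}$$
The third claim follows because $a\le\zeta$ and, by the Markov property, $m_3=3\sum_yw(y)\zeta_ym_2(y)$.

Finally, $\tilde\rho$ is the sampled value for zero costs and terminal payment one at $s_0$. The variance of that payment is at most $\tilde\rho$. The same martingale argument and (2) give $\sum_{i\in I_s}\omega_i(\partial_i\tilde\rho)^2\le w(s)\tilde\rho$. Multiply by $a_s$ and sum. ∎

**Lemma B.4 (Removing the Weights).** *For even $p$,*
$$\|\nabla^2F\|_p\le Cp^3\Big\|\Big(\sum_{i,j}\omega_i'\omega_j'(\partial_i\partial_jF)^2\Big)^{1/2}\Big\|_p,\qquad\|\nabla\tilde\rho\|_p\le Cp^{3/2}\Big\|\Big(\sum_i\omega_i'(\partial_i\tilde\rho)^2\Big)^{1/2}\Big\|_p .$$

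*Proof.* We begin in one dimension. Let $\varphi(t)=P(t)/(1+bt)^{k}$, where $P\ge0$ is a polynomial of degree at most $k$, $0\le b\le a$, and $a\ge1$. Put $\ell=1/(ak)$ and $M=\max_{[0,\ell]}P$.

Markov's polynomial inequality gives $|P'|\le2k^2M/\ell$ on $[0,\ell]$, so $\int_0^\ell P\ge M\ell/(8k^2)$. On this interval, $e^{-t}(1+bt)^{-k}\in[e^{-2},1]$. Thus $[0,\ell/(16e^2k^2)]$ carries at most half of $\int_0^\infty\varphi(t)e^{-t}dt$. For a standard exponential $\omega$ and every integer $m\ge1$, it follows that
$$\mathbb E\varphi(\omega)\le\mathbb E[(Ck^3a\omega)^m\varphi(\omega)].\tag{9}$$

Now expand $|\nabla^2F|^p$ into products $\prod_{l=1}^{p/2}(\partial_{i_l}\partial_{j_l}F)^2$. By Cramer's rule, $F\det\mathcal L$ and $\det\mathcal L$ are affine in each weight. By (4), each product is therefore a function of any real weight $\omega_i$ of the form $\varphi$, with $k=3p$ and $a=a_{s_i}$.

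Apply (9) in turn to each real index in the product, taking $m$ to be its multiplicity. Factors inserted earlier do not depend on the current weight. Each occurrence of a real index $i$ acquires a factor $Cp^3\omega_i'$. We then sum the expansion back up.

It remains to treat pseudo-edges. All pseudo-edges of a row have the same derivatives, and their weights $\omega_i'$ sum to $\Gamma_s+n_0\ge n_0$. Inserting these weights can only increase the sum. This proves the first bound. The second has the same proof, with $p/2$ index slots in place of $p$. ∎

**Proposition B.5 (Curvature).** *Let $p\ge4$ be even and $n_0\ge Cp^6$. Then*
$$\|\tilde\rho\|_p\le2\rho,\qquad\|\nabla^2F\|_p\le Cp^4\beta,\qquad|y_i|\le C\beta\quad\text{for all }i.$$

*Proof.* Put $f_s=\zeta_s/\Gamma_s$. Then $m_1=\sum_s\mu_sf_s$, so Lemma B.2 and (6) give
$$\|m_1\|_p\le C(p/n_0)\|\tilde\rho\|_p.\tag{10}$$

Let $\Lambda$ be the time integral of $\Gamma$ along the chain. Its mean from any start is the probability of ending at $s_0$. By the Markov property and induction, $\mathbf E_{x_0}\Lambda^k\le k!\,\tilde\rho$. Since $\tau=\int f\,d\Lambda$, Hölder's inequality gives $\tau^3\le\Lambda^{5/2}(\int f^6d\Lambda)^{1/2}$. Hence
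$$m_3\le(120\tilde\rho)^{1/2}\Big(\sum_s\mu_sf_s^6\Big)^{1/2}.$$
Lemma B.2 and (6) now yield $\|m_3\|_p\le C(p/n_0)^3\|\tilde\rho\|_p$.

Lemmas D.2(b), B.4 and B.3, followed by (10), give
$$\|\tilde\rho-\rho\|_p\le Cp^{5/2}\big(\|m_1\|_p\|\tilde\rho\|_p\big)^{1/2}\le Cp^3n_0^{-1/2}\|\tilde\rho\|_p\le\tfrac12\|\tilde\rho\|_p .$$
This proves the first claim. The second follows from Lemmas B.3 and B.4 and the bounds on $m_1$ and $m_3$.

For the third claim, (10) gives $\|w(s)\|_4\le\|m_1\|_4\le C\beta$. Inequality (10) holds for every start and every design. Lemma B.3 therefore gives $\|\tilde V(x)\|_2\le C$ for every $x$, also after one real edge is deleted.

For a pseudo-edge, (2) and Cauchy–Schwarz now give $|y_i|\le C\beta$. For a real edge at $s$, (4) gives $|\partial_iF|\le w^{(i)}(s)|\tilde\delta_i^{(i)}|$. The model with edge $i$ deleted is independent of $X_i$, and
$$\|w^{(i)}(s)\|_2\le\|w(s)\|_4\,\|1+\omega_i/\Gamma_s\|_4\le C\beta .$$
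Cauchy–Schwarz, conditional on $X_i$, completes the proof. ∎

For each row, define
$$\chi_s=\frac1{\Gamma_s}\sum_{i\in I_s\text{ real}}b_i\omega_i^2,\qquad\text{so that by (4)}\qquad\sum_{i\in I_s\text{ real}}\omega_i\big(w^{(i)}(s)-w(s)\big)=\mu_s\chi_s.\tag{11}$$
Also put $\Xi=\sum_{i\text{ real}}\omega_i\delta_iw^{(i)}(s_i)$.

**Lemma B.6 (Bias).** *We have $\mathbb E_s\chi_s^4\le(C/n_0)^4$ and $\|F-V(x_0)-\Xi\|_2\le C\rho$. Moreover,*
$$\mathbb EF-V(x_0)\in[-4\rho,-\rho]\ \text{ if }v_0=-2,\qquad\mathbb EF-V(x_0)\in[\rho,4\rho]\ \text{ if }v_0=3 .$$

*Proof.* Since $T/T^{(i)}\le1+\omega_i/\Gamma_s$,
$$\chi_s\le\frac1{\Gamma_sT}\sum_{i\in I_s\text{ real}}\Big(\omega_i^2+\frac{\omega_i^3}{\Gamma_s}\Big)e(X_i).$$
Condition on the other rows. For $k=2,3$, the sum $\sum_i\omega_i^ke(X_i)$ has $L^{16}$ norm at most $C(1+\sum_i\mathbb E_se(X_i))\le C\,\mathbb E_sT$. This follows by expanding the sixteenth power and using $0\le e\le1$. Lemma B.1 and Hölder's inequality give the bound on $\chi_s$.

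By (1) and (11),
$$F-V(x_0)=\Xi+\sum_s\mu_s(v_0-\bar v_s)+\mathrm{Err},\qquad|\mathrm{Err}|\le\sum_s\mu_s\chi_s .$$
Lemma B.2 and Proposition B.5 give $\|\mathrm{Err}\|_2\le C\beta\le\rho$. Each $\delta_i$ is centered and independent of $\omega_iw^{(i)}(s_i)$, so $\mathbb E\Xi=0$. The remaining claims follow from $\bar v_s\in[0,1]$ and $\|\tilde\rho\|_2\le2\rho$. ∎

### B.3 Derivation of the Coverage Guarantee

Let $q$ be the smallest even integer with $q\ge\max\{4,\log(1/\alpha)\}$. Put $z=z_\alpha\in[0,\sqrt{2q}]$.

**Proposition B.7 (From Curvature to Coverage).** *Let $F$ be any weighted statistic with $\|\nabla^2F\|_{q^2}\le H$ and $|y_i|\le H$ for all $i$, where $H>0$. Then $\|R\|_2\le Cq^5H$, and*
$$\mathbb P\big(\mathrm{lo}_\alpha[F]>\mathbb EF+Cq^{10}H\big)\le\alpha,\qquad\mathbb E\,\mathrm{lo}_\alpha[F]\ge\mathbb EF-z\sigma_+-Cq^7H .$$

*Proof.* Let $Z=(R,\nabla R)$. By Lemma D.2(b) and (c) with $p=q^2$, we have $\|Z\|_{q^2}\le r$ for $r=Cq^5H\ge H$. This proves the bound on $R$.

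**Step 1: The posterior quantile.** Put
$$\hat\sigma=\Big(\sum_iy_i^2\Big)^{1/2},\qquad M=r\,\mathbb E_\omega(|Z|/r)^q .$$
Both are functions of the data. Since $x\le1+x^q$, we have $(\mathbb E_\omega|Z|^q)^{1/q}\le r+M$. Condition on the data and apply Lemma D.4(b) to $-L'-R$ with $\epsilon=2r+M$. This gives
$$\big|\mathrm{lo}_\alpha[F]-(\mathbb EF+L-z\hat\sigma)\big|\le Cq^2(2r+M).\tag{12}$$
Moreover, $\|M\|_q\le r(\|Z\|_{q^2}/r)^q\le r$ and $\mathbb E\hat\sigma\le\sigma_+$. Taking expectations in (12) proves the lower bound on $\mathbb E\,\mathrm{lo}_\alpha[F]$.

**Step 2: Stability of the error terms.** Let $\hat\sigma_i=(\hat\sigma^2-y_i^2)^{1/2}$, which does not depend on $X_i$. When $\hat\sigma>0$ we have $0\le\hat\sigma-\hat\sigma_i\le y_i^2/\hat\sigma$. In all cases, $\sum_i(\hat\sigma-\hat\sigma_i)^2\le r^2$. Lemma D.2(a) gives $\|\hat\sigma-\mathbb E\hat\sigma\|_q\le qr$. As $\sigma_+=\|\hat\sigma\|_2$, we obtain $\|\hat\sigma-\sigma_+\|_q\le2qr$.

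Let $Z^{[i]}$ be $Z$ without the coordinate $\partial_iR$. At $\omega_i=0$, this vector does not depend on $X_i$. Hence neither does
$$M_i=r^{1-q}\,\mathbb E_\omega\big[\,|Z^{[i]}|^q\big|_{\omega_i=0}\,\big].$$
We have $0\le|Z|^q-|Z^{[i]}|^q\le q|Z|^{q-1}|\partial_iR|$. Together with the first identity of Lemma D.1, this gives
$$|M-M_i|\le q\,\mathbb E_\omega\big[(|Z|/r)^{q-1}(|\partial_iR|+|\partial_iZ|)\big].$$
By the inequalities of Minkowski and Hölder,
$$\Big\|\Big(\sum_i(M-M_i)^2\Big)^{1/2}\Big\|_q\le q\,\|Z/r\|_{q^2}^{q-1}\big(2\|\nabla R\|_{q^2}+\|\nabla^2F\|_{q^2}\big)\le3qr .$$

**Step 3: The sampling distribution.** By (12),
$$\mathrm{lo}_\alpha[F]\le\mathbb EF-z\sigma_++L+\Delta,\qquad\Delta=z(\sigma_+-\hat\sigma)+Cq^2(2r+M).$$
The summands of $L$ are independent, centered and bounded by $2r$. By Step 2, Lemma D.4(a) applies to $L+\Delta$ with $\epsilon=Cq^3r$. Since $\|L\|_2\le\sigma_+$ and $z\ge0$,
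$$\mathbb P\big(L+\Delta\ge z\sigma_++Cq^5r\big)\le\alpha .$$
This is the remaining claim. ∎

**Proof of Theorem 1.** For (b), let $F_k$ be the $k$-th sampled value and let $\rho_k$ be its mean probability of ending at $s_0$. Then $F=\sum_k\lambda_kF_k$ is a weighted statistic of the edges of all state-action pairs. Put $\bar\rho=\sum_k|\lambda_k|\rho_k>0$.

Proposition B.5 with $p=q^2$ and the triangle inequality show that Proposition B.7 applies with $H=Cq^8\bar\rho/n_0$. Lemma B.6 gives $\mathbb EF\le\sum_k\lambda_kV^{\pi_k}(x_k)-\bar\rho$. With probability at least $1-\alpha$, therefore,
$$\mathrm{lo}_\alpha[F]\le\sum_k\lambda_kV^{\pi_k}(x_k)-\bar\rho\Big(1-\frac{Cq^{18}}{n_0}\Big).$$
Since $q\le C\log(1/\alpha)$, the last bracket is nonnegative when $C_0$ is large enough. This proves (b).

Every draw satisfies $\tilde V_-^\star\le\tilde V_-^{\pi^\star}$. Part (a) thus follows from (b) for $V^{\pi^\star}(s)$. Part (c) follows from (b) for $V^{\pi^\star}(s)-V^\pi(s)$. ∎

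### B.4 Derivation of the Width Bound

**Lemma B.8 (Expected Occupancy).** *For every design and every node $y$,*
$$\mathbb Ew(y)\le\frac{d(y)}{n_y+n_0-1}.$$

*Proof.* Let $u(x)\ge0$ be the true expected number of visits to $y$ from $x$. Let $\bar u_s=\mathbb Eu(X)$ for an observation $X$ at $s$. The expected number of visits in the sampled chain is $\tilde d(y)=\Omega_yw(y)$. Identity (1), for the cost $\mathbf 1\{s=y\}$ and terminal payment zero, reads
$$\tilde d(y)-d(y)=\sum_s\Big[\sum_{i\in I_s\text{ real}}\omega_iw(s)(u(X_i)-\bar u_s)-\mu_s\bar u_s\Big].$$
Replacing $w(s)$ by $w(s)-w^{(i)}(s)\le0$ in the inner sum does not change its expectation. Since $u(X_i)-\bar u_s\ge-\bar u_s$, identity (11) gives
$$\mathbb E\tilde d(y)-d(y)\le\sum_s\bar u_s\,\mathbb E[\mu_s(\chi_s-1)].$$
Lemma B.2 with $p=1$ and Lemma B.6 give $\mathbb E[\mu_s\chi_s]\le(C/n_0)\mathbb E\mu_s$. Hence $\mathbb E\tilde d(y)\le d(y)$.

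Finally, $\tilde d(y)$ depends only on the data and the normalized weights. These are independent of $\Omega_y\sim\mathrm{Gamma}(n_y+n_0)$, and $\mathbb E\Omega_y^{-1}=1/(n_y+n_0-1)$. ∎

**Proof of Theorem 2.** Coverage follows from Theorem 1(b) with $\lambda=1$ and with $\lambda=-1$.

By (3), $w(s)$ decreases in $\Gamma_s$, so $\mathbb E\mu_s\le n_0\mathbb Ew(s)$. Lemma B.8 then gives $\rho\le n_0\varepsilon_\pi$. Applied with one real edge deleted, it also gives $\mathbb Ew^{(i)}(s)\le d(s)/(n_s+1)$.

Take either terminal payment. Proposition B.7 applies to $\pm F$ with $H=Cq^8\beta$, and $q^{10}H\le C\rho$. In particular, $\|R\|_2\le C\rho$. In (5), $L'$ is centered and orthogonal to $L$, with $\|L'\|_2=\sigma_+$. Using Lemma B.6,
$$\sigma_+^2=\mathbb E[(F-V(x_0)-R)L']\le\mathbb E[\Xi L']+C\rho\,\sigma_+ .$$
The off-diagonal terms of $\mathbb E[\Xi L']$ vanish, because $\delta_i$ is centered and independent of the other factors. Since $\mathbb E[\omega_i(\omega_i-1)]=1$, Cauchy–Schwarz gives
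$$\mathbb E[\Xi L']=\sum_{i\text{ real}}\mathbb E[w^{(i)}(s_i)]\,\mathbb E[\delta_iy_i]\le\Big(\sum_s\frac{n_sd(s)^2v_s}{(n_s+1)^2}\Big)^{1/2}\sigma_+\le\sigma_\pi\sigma_+ .$$
Thus $\sigma_+\le\sigma_\pi+C\rho$.

Proposition B.7 and Lemma B.6 now show that
$$V^\pi(s_{init})-\mathbb E\,\mathrm{lo}_\alpha[\tilde V_-^\pi(s_{init})]\le z\sigma_\pi+C(1+z)\rho .$$
The same argument for $-\tilde V_+^\pi$ controls the upper endpoint. Adding the two bounds proves the claim on the length.

Finally, $\hat V=\mathbb EF+L+\mathbb E_\omega R$. Its root-mean-square error is at most $4\rho+\sigma_++\|R\|_2\le\sigma_\pi+C\rho$. ∎

## C Online Data

**Proof of Theorem 3.** Before the interaction, draw an infinite i.i.d. sequence of transitions for each pair. Let the $j$-th visit to a pair reveal its $j$-th entry. This does not change the law of the interaction. The first $n(s,a)$ entries of these sequences form a fixed design, whether or not they are ever revealed. Let $\tilde V_-^\star$ be the sampled optimal value for that design.

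As in R-max [27], the model at time $t$ is obtained by replacing some rows with the point mass at $s_0$. All sampled values are at least $-2B$. On such functions, the replacement can only lower the monotone Bellman operator. Hence $\tilde V^\star_{-,t}\le\tilde V^\star_-$ for all $t$ under this coupling, and the same order holds for their quantiles. Theorem 1(a) proves the first claim.

For the second claim, also draw $J$ sets of weights in advance, and reveal a row's weights when its quota is met. By Theorem 1(a), outside an event of probability $\alpha$, each full model is optimistic with conditional probability at least $\alpha$. The models are independent given the data. If one full model is optimistic, then so is its version at every time. ∎

**Proof of Proposition 4.** We use the familiar bias of adaptively stopped means [28]. Sample the initial and final states $M$ times each. Sample each middle state $n$ times, and let $\hat p$ be its observed frequency of moving to the final state. Stop sampling that state if $\hat p>1/2$, and otherwise take $M$ further samples.

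Let $M\to\infty$. Under the joint law of the data and the draw, the sampled initial value $F$ converges in distribution to an average of $m$ i.i.d. bounded variables. Their common mean is
$$\frac12+\mathbb E\Big[\frac{n\hat p-2n_0}{n+n_0}-\frac12;\ \hat p>\frac12\Big]\ge\frac12+\mathbb E\Big(\hat p-\frac12\Big)_+-\frac{3n_0}{n}.$$
The expectation on the right has order $n^{-1/2}$, so the mean exceeds $1/2$ for large $n$. Fix such an $n$. Choose $m$, and then $M$, large enough that $\mathbb P(F\le1/2)\le\alpha\eta$. By Markov's inequality, $\mathbb P(F\le1/2\mid\text{data})\ge\alpha$ has probability at most $\eta$. ∎

## D Auxiliary Technical Lemmas

**Lemma D.1 (Exponential Weights).** *Let $\omega$ be standard exponential and let $\varphi$ be $C^1$ on $[0,\infty)$. Whenever the right-hand sides are finite,*
$$\mathbb E[\varphi(\omega)-\varphi(0)]=\mathbb E\varphi'(\omega),\qquad\mathbb E(\varphi(\omega)-\varphi(0))^2\le4\,\mathbb E\varphi'(\omega)^2 .$$
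*If $p\ge2$ and $Z\in L^p$ is a smooth vector-valued function of independent standard exponentials, then $\|Z-\mathbb EZ\|_p\le Cp\|\nabla Z\|_p$.*

*Proof.* The identity follows from Fubini's theorem. The second statement is Hardy's inequality for the exponential law [25]. With the Efron–Stein inequality, it gives $\operatorname{Var}f\le4\mathbb E|\nabla f|^2$, which settles $p=2$.

For centered $Z$ and $p>2$, apply this to $f=|Z|^{p/2}$ and use Hölder's inequality. The result is $\|Z\|_p^2\le\|Z\|_{p/2}^2+p^2\|\nabla Z\|_p^2$. Iterate until the exponent is at most two. ∎

**Lemma D.2 (Moment Inequalities).** *Let $p\ge2$.*

*(a) For any filtration $(\mathcal F_i)$ and random vectors $u_i$,*
$$\Big\|\sum_i\big(\mathbb E[u_i|\mathcal F_i]-\mathbb E[u_i|\mathcal F_{i-1}]\big)\Big\|_p\le p\,\Big\|\Big(\sum_i|u_i|^2\Big)^{1/2}\Big\|_p .$$
*In particular, the right side bounds $\|Y-\mathbb EY\|_p$ if $Y$ is a function of independent variables $X_i$ and each $Y-u_i$ does not depend on $X_i$.*

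*(b) Every weighted statistic $F$ satisfies $\|F-\mathbb EF\|_p\le Cp\|\nabla F\|_p$.*

*(c) The remainder in (5) satisfies $\|\nabla R\|_p\le Cp^{3/2}\|\nabla^2F\|_p$.*

*Proof.* We use two classical inequalities [26]. Let $p'=p/(p-1)$. Burkholder's inequality states that the martingale differences $\Delta_if$ of a Hilbert-valued $f$ satisfy $\|(\sum_i|\Delta_if|^2)^{1/2}\|_{p'}\le(p-1)\|f\|_{p'}$. The dual Doob inequality states that $\|\sum_j\mathbb E[f_j|\mathcal F_j]\|_k\le k\|\sum_jf_j\|_k$ for $f_j\ge0$ and $k\ge1$.

(a) Pairing the sum with a test vector $f$ gives $\sum_i\mathbb E\langle\Delta_if,u_i\rangle$. Apply Cauchy–Schwarz, Hölder and Burkholder. In the special case, the $i$-th martingale difference of $Y$ equals that of $u_i$.

(b) Lemma D.1, conditional on the data, controls $F-\mathbb E_\omega F$. By its first identity, $\mathbb E_\omega F-\mathbb E_\omega\partial_iF$ does not depend on $X_i$. Part (a) and Jensen's inequality then control $\mathbb E_\omega F-\mathbb EF$.

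(c) Lemma D.1 controls $\nabla R-\mathbb E_\omega\nabla R$. It remains to bound the vector with coordinates $Y_j=\mathbb E_\omega\partial_jR$. Put $u_{ij}=\mathbb E_\omega\partial_i\partial_jF$. Then $\mathbb E[Y_j|X_j]=0$, and $Y_j-u_{ij}$ does not depend on $X_i$ when $i\ne j$.

Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$ and $Y_j'=\mathbb E[Y_j|\mathcal F_j]$. The martingale differences of $Y_j-Y_j'$ vanish for $i\le j$ and equal those of $u_{ij}$ for $i>j$. Part (a) gives $\|Y-Y'\|_p\le p\|\nabla^2F\|_p$.

For $Y'$, reveal the data in reverse order. The differences of $Y_j'$ vanish for $i\ge j$. For $i<j$ they equal those of $\mathbb E[u_{ij}|\mathcal F_j]$. Part (a), Jensen's inequality and the dual Doob inequality give
$$\|Y'\|_p\le p\,\Big\|\sum_j\mathbb E\Big[\sum_iu_{ij}^2\,\Big|\,\mathcal F_j\Big]\Big\|_{p/2}^{1/2}\le p^{3/2}\|\nabla^2F\|_p .\qquad∎$$

**Lemma D.3 (Chen and Shao [22, Theorem 2.1], followed by Cauchy–Schwarz).** *Let $U_i$ be independent, and let $\xi_i=\xi_i(U_i)$ be centered with $\sum_i\mathbb E\xi_i^2=1$. Let $\Delta$ be a function of all the $U_i$, and let $\Delta_i$ be a function of $(U_j)_{j\ne i}$. With $\Phi$ the standard normal distribution function,*
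$$\sup_x\Big|\mathbb P\Big(\sum_i\xi_i+\Delta\le x\Big)-\Phi(x)\Big|\le6.1\sum_i\mathbb E|\xi_i|^3+\|\Delta\|_2+\Big(\sum_i\|\Delta-\Delta_i\|_2^2\Big)^{1/2}.$$

**Lemma D.4 (Quantiles of Nearly Linear Statistics).** *Let $q\ge4$, $\alpha\in[e^{-q},1/2]$, $z=z_\alpha$ and $\epsilon>0$. Let $U_i$ be independent. Let $\xi_i=\xi_i(U_i)$ be centered, with $\sigma^2=\sum_i\mathbb E\xi_i^2$ and*
$$\mathbb E|\xi_i|^k\le k!\,\epsilon^{k-2}\,\mathbb E\xi_i^2\qquad(k\ge2).$$
*Suppose $\|\Delta\|_q\le\epsilon$ and that one of the following holds.*

*(a) There are $\Delta_i$ not depending on $U_i$ with $\|(\sum_i(\Delta-\Delta_i)^2)^{1/2}\|_q\le\epsilon$.*

*(b) The $U_i$ are standard exponentials, $\xi_i=y_i(U_i-1)$ with constants $|y_i|\le\epsilon$, and $\Delta$ is smooth with $\|\nabla\Delta\|_q\le\epsilon$. In this case the moment condition is automatic.*

*Then $Y=\sum_i\xi_i+\Delta$ satisfies*
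$$\mathbb P(Y\ge z\sigma+Cq^2\epsilon)<\alpha<\mathbb P(Y\ge z\sigma-Cq^2\epsilon).$$

*Proof.* Write $W=\sum_i\xi_i$, and let $\phi$ be the standard normal density. Let $C_1$ be a large absolute constant, chosen at the end.

**Case 1: $\sigma\le C_1q^{3/2}\epsilon$.** Bernstein's inequality gives $\|Y\|_q\le C(\sqrt q\,\sigma+q\epsilon)\le Cq^2\epsilon$. Hence $\mathbb P(|Y|\ge3Cq^2\epsilon)\le3^{-q}<\alpha\le1-\alpha$. Since also $z\sigma\le Cq^2\epsilon$, both inequalities follow.

**Case 2: $\sigma>C_1q^{3/2}\epsilon$.** Rescale so that $\sigma=1$. Let $\ell=1/(1+z)\ge1/(2\sqrt q)$, and let $\Delta'$ be $\Delta$ clipped to $[-\ell,\ell]$. For large $C_1$ we have $\epsilon/\ell\le e^{-2}$, so
$$\mathbb P(\Delta'\ne\Delta)\le(\epsilon/\ell)^q\le(\epsilon/\ell)e^{-q}\le Cq\epsilon\,\phi(z).\tag{13}$$

Let $\psi(t)=\log\mathbb Ee^{tW}$. For $0\le t\le2z$ we have $t\epsilon\le1/4$, and the moment condition gives $\sum_i\mathbb E[|\xi_i|^3e^{t\xi_i}]\le C\epsilon$. Thus $|\psi'''(t)|\le C\epsilon$, and
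$$\psi(t)=t^2/2+O(t^3\epsilon),\qquad\psi'(z)=z+O(z^2\epsilon),\qquad\psi''(z)=1+O(z\epsilon).$$

Define the product measure $\mathbb Q$ by $d\mathbb Q/d\mathbb P=e^{zW-\psi(z)}$. For $k=q/(q-2)\le2$,
$$\|d\mathbb Q/d\mathbb P\|_k=\exp\big((k-1)z^2/2+O(z^3\epsilon)\big)\le C .$$
By Hölder's inequality, $\mathbb E_{\mathbb Q}f^2\le C\|f\|_q^2$ for every $f$.

In case (a), this gives $\sum_i\mathbb E_{\mathbb Q}(\Delta-\Delta_i)^2\le C\epsilon^2$. In case (b), the $U_i$ are exponential under $\mathbb Q$, with rates in $[1/2,3/2]$. Hardy's inequality then gives the same bound for $\Delta_i=\Delta|_{U_i=0}$. Clipping preserves these bounds.

Apply Lemma D.3 under $\mathbb Q$ and use the expansions of $\psi'$ and $\psi''$. The law of $N=W+\Delta'-z$ under $\mathbb Q$ is then within $Cq\epsilon$ of the standard normal law in Kolmogorov distance. For $|u|\le\ell$,
$$\mathbb P(W+\Delta'\ge z+u)=e^{\psi(z)-z^2}\,\mathbb E_{\mathbb Q}\big[e^{-zN}e^{z\Delta'};\,N\ge u\big].$$
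The function $x\mapsto e^{-zx}\mathbf 1\{x\ge u\}$ is bounded by $e$ and has total variation at most $2e$. Also $|e^{z\Delta'}-1|\le2z|\Delta'|$. The last expectation is therefore $e^{z^2/2}\Phi(-z-u)+O(q\epsilon)$.

Now use (13), the expansion of $\psi$, and $\Phi(-z-u)\le C\phi(z)/(1+z)$. We obtain
$$\mathbb P(Y\ge z+u)=\Phi(-z-u)+O\big(q\epsilon\,\phi(z)\big),$$
with a constant that does not depend on $C_1$. For $|u|\le\ell$ we have $|\Phi(-z-u)-\alpha|\ge|u|\phi(z)/C$. Taking $u=\pm C_2q\epsilon$ with $C_2$ large proves both strict inequalities. Finally, choose $C_1$ large enough that $C_2q\epsilon\le\ell$. ∎
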